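# Locked Chains: A Linear Sample Lower Bound for SparsityBoost and Every Local Score

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a lower bound on the sample complexity of score-based learning of Bayesian networks. Brenner and Sontag proved that their SparsityBoost score rules out false edges after $\tilde O(n^2)$ samples, when the $n$ variables have bounded in-degree and every edge is strong. We show that the true order is $n$, up to one logarithmic factor, and that the obstacle is not special to their score. For each $d\ge2$ we construct a single binary network, satisfying their hypotheses, on which *every* local score needs $\Omega(n)$ samples to single out the skeleton among DAGs of in-degree at most $d$. A local score is one that sums a common function of the contingency tables of the families. That function is arbitrary, and may even be designed for this network. In contrast, thresholding the independence tests that SparsityBoost already computes recovers the skeleton from $O(\log n)$ samples.

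## 1 Introduction

The edges of a Bayesian network can be chosen one at a time, by testing for conditional independence, or all together, by maximizing a score. A common argument for scores is that they let evidence from one part of the network correct a doubtful decision in another. SparsityBoost (Brenner & Sontag, 2013) follows this argument. It turns each independence test into a reward for omitting an edge, and lets the likelihood overrule that reward.

The same pooling also lets *noise* from the whole network overrule a correct decision. We construct a network in which accepting one false edge allows a long chain to be reversed. The reversal opens up linearly many choices, each of which can be fitted to the sampling noise. Until the sample size is of order $n$, their combined profit pays for the false edge.

One might hope to repair the score by changing its penalty or by making it ignore small fluctuations. Our main contribution is to prove that no local repair exists. A score that chooses parents correctly in two fixed five-variable networks must fluctuate in a way that the chain can collect. We also prove upper bounds that match up to a logarithmic factor.

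## 2 Background

Variables take values $\pm1$, and logarithms are natural. Let $\mathcal G^d$ be the set of DAGs on $n$ vertices with in-degree at most $d$. We observe $N$ independent samples from a network $(G,P)$. A *false edge* is an edge outside the skeleton of $G$.

Let $\mathcal C(n,d,\epsilon,m)$ be the class of networks such that:

- $G\in\mathcal G^d$ is a perfect map for $P$;
- every assignment to at most $d$ variables has probability at least $1/m$;
- $\max_s MI(u,v\mid S=s)\ge\epsilon$ for every edge $uv$ and every set $S$ of at most $d$ other vertices.

These networks satisfy the hypotheses of Theorem 1 of Brenner & Sontag (2013).

A **local score** has the form $\sum_v f(v;\mathrm{Pa}(v))$, where $f$ is a real-valued function of the contingency table of $v$ and its parents. It does not see the names of the variables or the order of the parents. Otherwise it is arbitrary, and it may be chosen knowing $N$ and $(G,P)$. Examples include AIC, BIC with any penalty weight, BDeu, and the MIT score of de Campos (2006).

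The SparsityBoost score of $G'$ is not local. It is

$$LL(G')-\psi_1|G'|+\psi_2\sum_{uv\notin \mathrm{Skel}(G')}\mathrm{boost}_{uv},\qquad \mathrm{boost}_{uv}=\max_{|S|\le d}\min_s\,-\ln\beta_N\big(\widehat{MI}(u,v\mid S=s)\big).$$

Here $LL$ is the maximized log-likelihood and $|G'|$ is the number of parameters. The quantity $\beta_N(\gamma)$ is the probability that $N$ draws of a reference pair, with uniform marginals and mutual information $\eta$, have empirical mutual information at most $\gamma$. For an unobserved assignment $s$ we set $\widehat{MI}=0$. All $N$ draws coincide with probability at least $4^{-N}$, so

$$0\le \mathrm{boost}_{uv}\le N\ln4. \tag{1}$$

Call a law *even* if it is strictly positive and invariant under flipping all signs. Write $\rho_{uv}=\mathbb E X_uX_v$. An even law on three variables is determined by its three correlations. Under any even law, a variable's conditional mean given at most two others is odd, and hence linear. So for $|S|\le2$,

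$$\pi(u,v\mid S):=\rho_{uv}-\rho_{uS}\rho_{SS}^{-1}\rho_{Sv}=\mathbb E\,\mathrm{Cov}(X_u,X_v\mid X_S).$$

Pinsker's inequality then gives

$$\max_s MI(u,v\mid S=s)\ge\tfrac12\pi(u,v\mid S)^2. \tag{2}$$

A graph with an even law is *sound* if $\pi(u,v\mid S)\neq0$ for every edge $uv$ and every set $S$ of at most two other vertices.

An even law that factorizes over a DAG of in-degree at most two is specified by *weights*, through $\mathbb E[X_v\mid X_{\mathrm{Pa}(v)}]=\sum_u w_{uv}X_u$. If $u$ precedes $v$, then $\rho_{uv}=\sum_z w_{zv}\rho_{uz}$. Hence, if all weights are $O(\theta)$, every edge $u\to v$ satisfies

$$\pi(u,v\mid S)=w_{uv}+O(\theta^2). \tag{3}$$

Finally, the *Ising law* with couplings $J_{uv}$ is proportional to $\prod_{uv}(1+J_{uv}X_uX_v)$.

## 3 The Locked Chain: A Hard Network for Scores

The network is assembled from small blocks with even laws. Blocks meet at designated vertices, called *ports*. Let $\theta>0$ be a small constant.

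**Links.** A link is the complete graph on four vertices with one edge removed. Its ports are its two vertices of degree two, and its law is Ising with all couplings $\theta$. The law factorizes in an order running from either port to the other.

**Switches.** Take a four-cycle $z,z',y',y$ with Ising couplings $\theta$, except for $-\theta$ on $yy'$. Summing out $z'$ and $y$ gives a multiple of $(1+\theta^2X_zX_{y'})(1-\theta^2X_zX_{y'})=1-\theta^4$. Thus $z$ and $y'$ are independent.

Attach a link to each corner by one of its ports, and take the normalized product of the laws. The four outer ports $Z,Z',Y',Y$ are the ports of the switch. Exchanging primed and unprimed letters preserves the graph and the law. The law therefore factorizes with roots $Z,Y'$, and also with roots $Z',Y$.

**Sensors.** A sensor has layers $L_0,\dots,L_5$ of sizes $1,2,2,2,2,1$, with consecutive layers completely joined. Its ports are $L_0$ and $L_5$. Its law must factorize both from $L_0$ to $L_5$ and from $L_5$ to $L_0$. Write $L_2=\{B,B'\}$ and $L_3=\{D,D'\}$.

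The *type* of an ordered triple $(D,B,B')$ is $(a,b,x)=(\rho_{DB},\rho_{DB'},\rho_{BB'})$. The type of a sensor is the type of this triple.

**Strips and locks.** Both have vertices $1,\dots,5$ and the single port $5$. A strip joins vertices whose numbers differ by one or two. A lock is the same graph with edge $35$ replaced by $15$. Both laws factorize in increasing order. A strip is a second-order Markov chain, so it also factorizes in decreasing order. To *rewire* a lock is to replace its edge $15$ by the false edge $35$.

**Lemma 1.** *There are affine functions $a_t,b_t,x_t$ of $t\in[0,1]$ with the following properties, where $\tau(t,t')=(a_t,b_{t'},x_{t'})$.*

*(a) There is a sound sensor of each type $\tau(t,t')$, depending continuously on $(t,t')$.*

*(b) For $i=0,1$ there is a sound lock, called lock $i$, in which $(5,4,1)$ has type $\tau(i,i)$ and $(5,4,3)$ has type $\tau(i,1-i)$.*

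*(c) There is a sound strip whose marginals on $123$, $234$ and $345$ equal those of lock $0$.*

**Assembly.** A *bridge* $R$ consists of two sensors of the same type whose $L_5$ ports are joined by a link. A *unit* consists of a bridge, two switches $Q,\bar Q$, and a copy of lock 1. The ends of the bridge are the ports $Y$ of $Q$ and $\bar Y$ of $\bar Q$. The lock is attached at $\bar Z'$.

Given integers $K$ and $r$, take $r$ units with sensor type $\tau(i/K,j/K)$ for each $0\le i,j<K$. Number these $k=rK^2$ units arbitrarily. Put them in series, so that the ports $Z,Z'$ of $Q_j$ are vertices $Z_{j-1},Z_j$. Attach lock 0 at $Z_0$ and the strip at $Z_k$. This is the *locked chain*. In the diagram, each line is a shared port.

```
lock 0 --- Q_1 ----- Q_2 --- ... --- Q_k --- strip
            |         |               |
           R_1       R_2             R_k
            |         |               |
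          Qbar_1    Qbar_2          Qbar_k
            |         |               |
          lock 1    lock 1          lock 1
```

Its law is the normalized product of the block laws. The blocks form a tree and each port is a fair sign. So the marginal of any connected union of blocks is again the normalized product of their laws.

Orient $Q_j$ from $Z,Y'$, the bridge from $Y$ to $\bar Y$, and $\bar Q_j$ from $\bar Z',\bar Y$. Orient the locks in increasing order and the strip in decreasing order. Each shared port is a root in exactly one of its two blocks, and the roots of a block are independent. The law therefore factorizes over this DAG, which has in-degree at most two.

**Lemma 2.** *For a small enough fixed $\theta$ there is $c>0$, independent of $K$ and $r$, such that $|\pi(u,v\mid S)|\ge c$ for every edge $uv$ and every set $S$ of at most two other vertices. Moreover, all entries of the conditional probability tables are at least $c$, and $|\rho_{Z_{j-1}Z_j}|\le\frac12$.*

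**Related work.** Gadgets that constrain orientations appear in the computational hardness proof of Chickering *et al.* (2004). Here they serve a statistical purpose. Our blocks fit several inequivalent orientations of one skeleton. That this can happen even when all edges are detectable was emphasized by Ramsey *et al.* (2006). Cowell (2001) showed that tests and logarithmic scores can be made to agree when a variable order is given. Our construction exploits the freedom to choose that order.

## 4 Sample Complexity of Score-Based Learning

### 4.1 Statement of Main Results

Say that a score is **fooled** if some DAG in $\mathcal G^d$ with a false edge scores at least as high as *every* DAG in $\mathcal G^d$ with the true skeleton. A fooled score has a maximizer with the wrong skeleton. Say that a score **recovers the skeleton** if $G$ strictly outscores every DAG in $\mathcal G^d$ with a different skeleton.

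**Theorem 1.** *For every $d\ge2$ there are $\epsilon,m,C>0$ with the following property. For all $\psi\ge1$ and $n\ge C^2\psi$ there is a network in $\mathcal C(n,d,\epsilon,m)$ such that, whenever $C\le N\le n/(C\psi)$:*

*(a) every local score is fooled with probability at least $0.99$;*

*(b) SparsityBoost, with any $\eta$, any $\psi_1$ and any $0\le\psi_2\le\psi$, is fooled with probability at least $0.99$.*

**Theorem 2.** *Fix $d,\epsilon,m$, together with $\eta\in(0,\epsilon)$ and $\kappa\ge0$. There are $C,\lambda>0$ such that for every network in $\mathcal C(n,d,\epsilon,m)$ with $n\ge2$, the following hold with probability at least $0.99$.*

*(a) If $N\ge C\log n$, a pair $uv$ is nonadjacent exactly when some $S$ with $|S|\le d$ has $\max_s\widehat{MI}(u,v\mid S=s)<\eta$.*

*(b) If $N\ge Cn\log n$, SparsityBoost with $\psi_1=\kappa\log N$ and $\psi_2=1$ recovers the skeleton. So does the local score $LL(G')-\lambda N\cdot\#\mathrm{edges}(G')$.*

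Theorem 2(a) is the standard analysis of constraint-based learning (Spirtes *et al.*, 2001; Kalisch & Bühlmann, 2007). It is included for comparison.

The closest earlier result is Theorem 1(b) of Brenner & Sontag (2013), proved in full in Brenner & Sontag (2015). It says that $G$ outscores every DAG in $\mathcal G^d$ with a false edge after $\tilde O(n^2)$ samples, when the other parameters are fixed. Our theorems put the best possible bound between $\Omega(n)$ and $O(n\log n)$. Their definition permits any weight $\psi_2(N)=o(N)$, and by Theorem 1(b) no such weight brings the bound below order $\sqrt n$.

Earlier lower bounds are of a different kind. Zuk *et al.* (2006) study BIC against a fixed competitor. The information-theoretic bound of Ghoshal & Honorio (2017) has order $\log n$ for fixed in-degree. For Gaussian models, van de Geer & Bühlmann (2013) already use a large edge penalty to obtain exact recovery, and Aragam *et al.* (2015) give high-dimensional guarantees for scores. Both impose signal conditions over all variable orders, which the class $\mathcal C$ does not. Finally, the condition $d\ge2$ is needed: for forests, a thresholded Chow–Liu score succeeds with polylogarithmically many samples (Tan *et al.*, 2011).

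### 4.2 Overview of Proofs

The proof of Theorem 1 has three steps.

(a) With the true skeleton, the in-degree bound forces the chain to point away from lock 0, and this fixes the direction of every bridge. After lock 0 is rewired, the chain can point the other way and each bridge can choose its own direction. By symmetry, the reversal itself is as likely to help as to hurt.

(b) The two locks ask the score for opposite preferences between the same two kinds of parent. If the margin against rewiring is $M$, the score therefore has a mixed second difference of at least $M$ across the square of types. We cut the square into cells too small for $N$ samples to resolve. The mixed difference across each cell then appears as random fluctuation in the corresponding bridge.

(c) Each bridge takes its better direction. One unit per cell earns a constant fraction of $M$ in total, so a constant number of units per cell pays for the false edge. Since $K\approx\sqrt N$ suffices, this takes $O(N)$ vertices.

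## 5 Proof of the Lower Bound

### 5.1 Existence of the Blocks

*Proof of Lemma 1.* We first build sensors. Give $L_2\cup L_3$ the Ising law with coupling $\alpha$ on $BD$, $\sigma$ on $B'D$, and $\gamma$ on both edges at $D'$. Then

$$\rho_{BB'}=\frac{\alpha\sigma+\gamma^2}{1+\alpha\sigma\gamma^2},\qquad \rho_{DD'}=\frac{\gamma(\alpha+\sigma)}{1+\alpha\sigma\gamma^2}.$$

Both lie in $(0,1)$ on the connected domain $\alpha,\gamma\in(0,1)$, $-\min(\alpha,\gamma^2/\alpha)<\sigma<1$.

With all couplings equal to $J$, the Ising law on $K_{2,2}$ has correlation $2J^2/(1+J^4)$ within each side. On $K_{1,2}$ the two leaves have correlation $J^2$. Use such laws for the other consecutive pairs of layers, choosing each $J>0$ so that the marginals match, and join them into a Markov chain. In a bipartite Ising law the vertices of either side are independent given the other side. So the result factorizes in both directions.

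Let $F(\alpha,\gamma,\sigma)$ be the product of all the quantities $\pi(u,v\mid S)$ that soundness requires to be nonzero. It is real analytic. By (3), it is nonzero when $\alpha=\gamma=\sigma$ is small and positive.

Take the least $j\ge0$ for which $\partial_\sigma^jF(\cdot,\cdot,0)$ is not identically zero. Choose a point $(\alpha_*,\gamma_*)$ where this derivative is nonzero, with $\gamma_*$ as small as we like. Near $(\alpha_*,\gamma_*,0)$, the function $F$ is $\sigma^j$ times a nonvanishing function.

At $\sigma=0$ the type has $a=\alpha$ and $x=\gamma^2$. In general,

$$b-ax=\sigma\,\frac{(1-\alpha^2)(1-x^2)}{1-\alpha^2\sigma^2}.$$

So the map from parameters to types is locally invertible there. Put $a_*=\alpha_*$ and $x_*=\gamma_*^2$. We obtain an open ball $\mathcal U$ about $(a_*,a_*x_*,x_*)$ in which every type with $b>ax$ has a sound sensor, depending continuously on the type.

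Next we choose the square. Write $c_{ij}=b_j-a_ix_j$. For $h>0$ and $0<q<1$, set

$$a_0=a_*+h,\quad a_1=a_*,\quad x_0=q^2x_*,\quad x_1=x_*.$$

Choose $b_0,b_1$ so that $c_{00}=hx_*q/(1+q)$ and $c_{01}=qc_{00}$. Then

$$c_{11}=hx_*\frac{1+q+q^2}{1+q},\qquad c_{10}=qc_{11}.$$

For $h$ near 0 and $q$ near 1, all four corners lie in $\mathcal U$. The function $b_{t'}-a_tx_{t'}$ is affine in each variable and positive at the corners. It is therefore positive on the square, which gives (a).

A lock in which $(5,4,1)$ and $(5,4,3)$ have types $(a,b,x)$ and $(a,b',x')$ is obtained as follows. Choose $\rho_{12},\rho_{23}$, and put

$$\rho_{13}=xx'+(1-x^2)\frac{b'-ax'}{b-ax},\qquad w_{24}=\frac{x-\rho_{13}x'}{\rho_{12}-\rho_{23}\rho_{13}},\qquad w_{34}=x'-\rho_{23}w_{24}. \tag{4}$$

Draw vertex 5 given $(4,1)$ as in a triple of type $(a,b,x)$. The last two equations give $\rho_{14}=x$ and $\rho_{34}=x'$, and the first gives $\rho_{35}=b'$.

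For both of our locks the ratio in the first equation equals $q$. Take $\rho_{12}=\rho_{23}=\frac12$. Since $|x-x'|\le2x_*(1-q)$, we get $1-\rho_{13}=(1-q)(1+O(x_*^2))$ and $w_{24},w_{34}=O(x_*)$. For small $x_*$ we thus have $0<\rho_{13}<1$ and $|w_{24}|+|w_{34}|<1$, so both laws are strictly positive. To form the strip, keep the law of $1234$ from lock 0 and draw 5 given $(4,3)$ as in a triple of type $\tau(0,1)$.

It remains to make the locks and the strip sound. All the inequalities above survive small changes of the eight parameters $a_0,a_1,b_0,b_1,x_0,x_1,\rho_{12},\rho_{23}$. For each lock, the seven weights are rational functions of seven of these parameters, which in turn are polynomials in the weights. So the weights fill an open set. The same holds for the strip: since $\rho_{13}\ne xx'$, its two weights into 5 and those of lock 0 are both in linear bijection with $(\rho_{45},\rho_{35})$.

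By (3), each relevant $\pi(u,v\mid S)$ is a nonzero rational function of the weights, and hence of the eight parameters. A generic small change makes all of them nonzero. ∎

*Proof of Lemma 2.* Call each lock, strip and sensor a *cluster*, and make every remaining vertex a cluster by itself. Clusters are disjoint. The edges between them lie in links or in the four-cycles of switches, and at most one edge joins two given clusters.

Within a link or such a four-cycle, $\rho_{uv}=J_{uv}+O(\theta^2)$ for $u\ne v$, where $J_{uv}=0$ for a nonadjacent pair. Correlations multiply across cut vertices. So for $u,v$ in different clusters,

$$\rho_{uv}=\rho_{uu'}J_{u'v'}\rho_{v'v}+O(\theta^2)$$

if an edge $u'v'$ joins their clusters, and $\rho_{uv}=O(\theta^2)$ otherwise.

Fix an edge $uv$ and a set $S$. Let $\tilde X_u$ be the residual of $X_u$ after regression on the members of $S$ in its own cluster, and define $\tilde X_v$ likewise. Both residuals have covariance $O(\theta)$ with every member of $S$, and $\rho_{SS}^{-1}$ is bounded. Hence

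$$\pi(u,v\mid S)=\mathbb E\tilde X_u\tilde X_v+O(\theta^2).$$

For an edge inside a cluster, the main term is nonzero by soundness and does not depend on $\theta$. For an edge between clusters, it equals $\pm\theta\,\mathbb E\tilde X_u^2\,\mathbb E\tilde X_v^2+O(\theta^2)$. The cluster laws range over a compact set of positive, sound laws, so all these estimates are uniform. A small $\theta$ gives the first claim. The other two follow from the same compactness and correlation estimates. ∎

### 5.2 The Value of a False Edge

To handle $d>2$ later, we allow slightly more general scores. Give the vertices i.i.d. *marks*, independent of the data, and let $f$ also read the marks of the vertices in its family.

Fix such a score on the locked chain, and consider DAGs of in-degree at most two. Let $\mathrm{Adv}$ be the best score with one lock rewired, minus the best score with the true skeleton.

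For a subgraph $H$ and a set $I$ of ports, let $\mathrm{val}(H\mid I)$ be the maximum of $\sum_{v\in H\setminus I}f(v;\mathrm{Pa}(v))$. The maximum is over acyclic orientations of $H$ with in-degree at most two in which the vertices of $I$ have no parents.

**The true skeleton.** Fix a topological order of a DAG with the true skeleton. The last vertex of any subgraph has all its neighbors there as parents, so its degree in that subgraph is at most two. This has three consequences.

- In a lock, vertex 5 comes last, and its parents are $1,4$.
- If one port of a link or sensor has a parent outside that block, the other port has two parents inside it.
- If the port $Z$ of a switch has a parent outside the switch, then $z$ has two parents in its link. This forces $z\to z'$ and $z\to y$. So $Z'$ and $Y$ each have two parents inside the switch.

Propagating these rules from the locks shows that the best score with the true skeleton is

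$$\mathrm{val}(\text{lock }0)+\sum_j\Big[\mathrm{val}(Q_j\mid Z)+\mathrm{val}(R_j\mid Y)+\mathrm{val}(\bar Q_j\mid\bar Z',\bar Y)+\mathrm{val}(\text{lock }1_j)\Big]+\mathrm{val}(\text{strip}\mid5).$$

**The competitor.** Rewire lock 0 into a strip, and orient it with 5 as a root. Orient the terminal strip with 5 last. In unit $j$, keep the lock's orientation and take the better of two options for the rest:

$$\begin{aligned}
O_j&=\mathrm{val}(Q_j\mid Z')+\mathrm{val}(R_j\mid Y)+\mathrm{val}(\bar Q_j\mid\bar Z',\bar Y),\\
\bar O_j&=\mathrm{val}(\bar Q_j\mid\bar Z')+\mathrm{val}(R_j\mid\bar Y)+\mathrm{val}(Q_j\mid Z',Y).
\end{aligned}$$

Every shared port has parents in at most one block, and the blocks form a tree. So the result is a DAG of in-degree at most two.

Put $\Delta_j=\bar O_j-O_j$. Exchanging the two halves of $Q_j\cup R_j\cup\bar Q_j$ preserves the law and negates $\Delta_j$. Thus $\Delta_j$ is symmetric about zero.

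On the data of a lock of kind $i$, define the margin $\mu_i=f(5;1,4)-f(5;3,4)$. On the data of any five-vertex block, define

$$\Psi=\mathrm{val}(\text{strip}\mid5)-\mathrm{val}(1234)-f(5;3,4).$$

Let $\Psi_0$ and $\Psi_*$ be its values on lock 0 and on the terminal strip. Subtracting the two scores gives

$$\mathrm{Adv}\ \ge\ \Sigma-\mu_0+\sum_j\Delta_j^+,\qquad \Sigma:=\Psi_0-\Psi_*+\sum_j\big[\mathrm{val}(Q_j\mid Z')-\mathrm{val}(Q_j\mid Z)\big]. \tag{5}$$

**Lemma 3.** *(a) $\Psi$ depends only on the tables and marks of $123$, $234$ and $345$.*

*(b) Let $D,B,B'$ belong to the sensor at $Y$ in unit $j$. Then $\Delta_j+f(D;B,B')$ is a sum of terms, each depending only on the table and marks of a set that omits at least one of $D,B,B'$.*

*Proof.* (a) In a strip with 5 as a root, the last vertex is 1. Once it is deleted, the last vertex is 2, and deleting that leaves a triangle. In $1234$, the last vertex is 1 or 4, and deleting it leaves a triangle. So every family lies inside one of the three triangles.

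(b) By the rules above, each value of the bridge is a sum of values of its three blocks. Only the sensor at $Y$ contains $D,B,B'$.

Suppose $L_0$ is a root of this sensor, and repeatedly delete the last vertex. Only a vertex of current degree at most two, other than $L_0$, can be deleted. This forces the deletion of $L_5$, then both vertices of $L_4$, then both vertices of $L_3$. Each of them has the preceding layer as its parent set. The remaining maximization involves only $L_0\cup L_1\cup L_2$.

Symmetrically, when $L_5$ is a root, each vertex of $L_0,L_1,L_2$ has the following layer as its parent set. The remaining maximization involves only $L_3\cup L_4\cup L_5$. The only term in either case that contains all of $D,B,B'$ is $f(D;B,B')$, and it occurs in $O_j$. ∎

### 5.3 Every Score Fluctuates

We record the table of a vertex set $U$ by the coordinates $n_I$, for $\emptyset\ne I\subseteq U$. Here $n_I$ counts the samples in which all variables of $I$ equal $+1$. Marginalizing a table then amounts to dropping coordinates.

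Let $\ell=\lceil\sqrt N\rceil$. In a *box table*, $n_I=\lfloor \mathbb E n_I\rfloor+\xi_I$, where the means are those of the true law and the noise terms $\xi_I$ are independent and uniform on $\{-\ell,\dots,\ell\}$. Marks are drawn as usual. Constants $c,C>0$ below may change from line to line. They never depend on $f$, the law of the marks, $N$, $K$ or $r$.

**Lemma 4.** *Let $|U|$ be bounded and $N$ large. Every integer vector within $O(\sqrt N)$ of the mean table is a valid table, and has probability at least $cN^{-(2^{|U|}-1)/2}$. Hence the law of a box table, shifted by a fixed integer vector of size $O(\sqrt N)$, is at most $C$ times the true law.*

*Proof.* Inclusion–exclusion gives a bijection between integer vectors $(n_I)$ and integer cell counts that sum to $N$. The cell counts are within $O(\sqrt N)$ of their means, and these means are at least $cN$ by Lemma 2. So the counts are positive, and Stirling's formula gives the bound. ∎

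**Proposition 1.** *There are constants $p_0,c_0,r_0,N_0>0$ such that the following hold whenever $r\ge r_0$ and $N_0\le N\le K^2$.*

*(a) $\Pr(\mathrm{Adv}\ge0)\ge p_0$.*

*(b) If $M_0>0$ and $\Pr_{\rm box}(\mu_i\ge M_0)>0.995$ for $i=0,1$, then $\Pr(\mathrm{Adv}\ge c_0rM_0)\ge p_0$.*

*Proof.* Suppose first that $\Pr_{\rm box}(\mu_i\le0)\ge0.005$ for some $i$. By Lemma 4, a given lock of that kind has $\mu_i\le0$ with probability at least $c$. Vertex 5 is last in its lock, so replacing $1\to5$ by $3\to5$ preserves acyclicity. On this event the replacement does not lower the score, and (a) follows.

From now on assume $\Pr_{\rm box}(\mu_i>0)>0.995$ for both $i$, as is automatic in (b). Choose $M$ with

$$\Pr\nolimits_{\rm box}(\mu_0>M)\le0.01\le\Pr\nolimits_{\rm box}(\mu_0\ge M).$$

Then $M>0$, and $M\ge M_0$ in (b). Put $\phi(y)=\min(|y|/M,1)$, a subadditive function.

*Step 1: the margin is a sum of mixed differences.* Draw the noise and marks of a box table for lock 0. For $0\le i,j\le K$, let $T_{ij}$ be a box table for a triple of type $\tau(i/K,j/K)$. Couple these tables by using the noise and marks of $(5,4,1)$ when $j<K$, and those of $(5,4,3)$ when $j=K$. Let $f_{ij}$ be the score of $T_{ij}$, with the first vertex as the child.

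Then $f_{00}-f_{0K}=\mu_0$. Also $f_{KK}-f_{K0}$ has the box law of $\mu_1$, as one sees by exchanging vertices 1 and 3 in the noise and marks. So the sum of these two differences is at least $M$ with probability at least $0.005$. That sum equals $\sum_{i,j<K}\delta_{ij}$, where

$$\delta_{ij}=f_{ij}-f_{i+1,j}-f_{i,j+1}+f_{i+1,j+1}.$$

By subadditivity,

$$\sum_{i,j<K}\mathbb E\,\phi(\delta_{ij})\ge0.005. \tag{6}$$

*Step 2: a bridge detects each mixed difference.* Fix $(i,j)$ and a unit of type $\tau(i/K,j/K)$. Draw an independent box table, with marks, for $Q\cup R\cup\bar Q$. Make four versions of it by overwriting the seven coordinates and three marks of $(D,B,B')$ with those of $T_{ij}$, $T_{i+1,j}$, $T_{i,j+1}$ and $T_{i+1,j+1}$.

Each version is distributed as a box table shifted by $O(N/K+1)=O(\sqrt N)$. Across the four versions:

- $n_D$, $n_B$ and the marks of $D,B$ are constant;
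- $n_{DB}$ depends only on the first index;
- $n_{B'}$, $n_{BB'}$, $n_{DB'}$ and the mark of $B'$ depend only on the second index.

A term that omits one of $D,B,B'$ therefore depends on at most one index, and its mixed difference vanishes. By Lemma 3(b), the mixed difference of $\Delta$ over the four versions is $-\delta_{ij}$. Subadditivity, Lemma 4 and the symmetry of $\Delta$ give

$$\mathbb E\,\phi(\delta_{ij})\le 4C\,\mathbb E\,\phi(\Delta)=8C\,\mathbb E\,\phi(\Delta^+),$$

where $\Delta$ has its true law on the right.

Now index the units by $j$ again, and put $\Gamma_j=\phi(\Delta_j^+)$ and $\Gamma=\sum_j\Gamma_j$. There are $r$ units per cell, so (6) gives $\mathbb E\Gamma\ge cr$.

*Step 3: the gains concentrate.* For $j\ge i+2$, units $i$ and $j$ interact only through the data columns of $Z_i$ and $Z_{j-1}$. These columns consist of $N$ independent pairs of fair signs, each with correlation at most $2^{-(j-i-1)}$ in absolute value. Expand the conditional means of $\Gamma_i$ and $\Gamma_j$, given the respective columns, in products of coordinates. This gives

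$$|\mathrm{Cov}(\Gamma_i,\Gamma_j)|\le2^{-(j-i-1)}\sqrt{\mathrm{Var}\,\Gamma_i\;\mathrm{Var}\,\Gamma_j}.$$

For $j=i+1$ the same bound is Cauchy–Schwarz. Since $0\le\Gamma_j\le1$, summing gives $\mathrm{Var}\,\Gamma\le5\,\mathbb E\Gamma$. For large $r_0$, Chebyshev's inequality yields

$$\Pr(\Gamma<cr/2)\le0.05. \tag{7}$$

*Step 4: the reversal is free with constant probability.* Let $\mathcal A$ be the event that $n_{Z_0}$ and $n_{Z_k}$ are both within $\ell$ of $\lfloor N/2\rfloor$. Chebyshev's inequality gives $\Pr(\mathcal A)\ge\frac12$.

Consider a modified experiment. Draw the data of all units conditionally on $\mathcal A$, and draw all marks as usual. For each of the two end blocks, the coordinate $n_5$ is now fixed. Draw its other 30 coordinates as in a box table.

In the true experiment, the two end tables are independent given the units. Each has its own law conditioned on $n_5$. Every value of $n_5$ has probability at most $N^{-1/2}$, so by Lemma 4 each point of the box has conditional probability at least $cN^{-15}$. The modified law is therefore at most $C$ times the true law. In the modified experiment we have three estimates.

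- Reflecting the row of switches $Q_1,\dots,Q_k$ preserves its law and the event $\mathcal A$. By Lemmas 1(c) and 3(a), the coordinates read by $\Psi_0$ and $\Psi_*$ have identical boxes. Exchanging them along with the reflection negates $\Sigma$. Hence $\Pr(\Sigma\ge0)\ge\frac12$.
- Each value of $n_{Z_0}$ has probability at most $2N^{-1/2}\le6/(2\ell+1)$. So the law of the table of lock 0 is at most six times its box law, and $\Pr(\mu_0>M)\le0.06$.
- By (7), $\Pr(\Gamma<cr/2)\le0.1$.

Thus, with probability at least $0.34$ in the modified experiment, the right side of (5) is at least $M(cr/2-1)$. For large $r_0$ this is at least $c_0rM$. The true probability of the same event is at least $0.34/C$, which proves both parts. ∎

### 5.4 Proof of Theorem 1

Take a large constant number of disjoint, independent locked chains. Add $d-2$ *hubs*, each a parent of every chain vertex. The hubs are independent, and each equals $+1$ with a small probability $p$.

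Call a sample *active* if all hubs equal $+1$. In an active sample the chains follow their own laws. In any other sample the chain vertices are independent, and each equals $-1$ with probability $\nu=p^{d-1}$. When $d=2$, every sample is active.

**Edge strength.** Fix an edge and a set $S$ of at most $d$ other vertices. If $S$ contains all the hubs, set them to $+1$ and apply Lemma 2 and (2).

Otherwise, condition on every vertex of $S$ being $+1$, and let $t$ be the conditional probability that the sample is active. By Lemma 2, any assignment to $d+2$ chain vertices has probability at least $c$ in an active sample. Hence $cp^{d-2}\le t\le Cp$, with constants independent of $p$. So $t\to0$ and $\nu/t\to0$ as $p\to0$.

For a chain edge, both endpoints equal $-1$ with probability at least $ct$, while each does so with probability at most $t+\nu$. For a hub edge, the chain endpoint equals $-1$ with probability $\nu$ when the hub is $-1$, and with probability at least $ct$ when the hub is $+1$. For a small fixed $p$, the conditional covariance is bounded away from zero in both cases.

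All edges therefore have constant strength. The entries of the conditional probability tables are bounded below, which gives a constant $m$.

**Local scores.** Put $K=\lceil\sqrt{n/(C\psi)}\rceil$ and $r=\lceil C_1\psi\rceil$, choosing first $C_1$ and then $C$ large. The network then has at most $n$ vertices, and $N\le K^2$. Pad it with isolated fair signs.

Condition on the hub data. With probability at least $0.999$, the number $N'$ of active samples is at least $p^{d-2}N/2\ge N_0$. Take the mark of a chain vertex to be its values in the inactive samples. Then $f(v;\Pi\cup\text{hubs})$, as a function of a family $(v,\Pi)$ in a chain, is a marked local score on $N'$ samples.

The chains are conditionally independent. So by Proposition 1(a), with enough chains, at least $d+1$ of them have $\mathrm{Adv}\ge0$ with probability at least $0.995$.

Take a best DAG in $\mathcal G^d$ with the true skeleton, and a topological order of it. Every chain vertex that precedes the last hub is a parent of that hub, so there are at most $d$ such vertices. One of the $d+1$ chains therefore comes entirely after the hubs. Its vertices have all the hubs as parents, and at most two parents within the chain.

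Replace the orientation of this chain by its best rewired alternative. The result lies in $\mathcal G^d$, has a false edge, and scores at least as high. This proves (a).

**SparsityBoost.** Apply the same argument to the local score $LL-\psi_1|G'|$. The penalty cancels in $\mu_i$. Under the box law, the active samples contribute

$$N'\big(H(X_5\mid X_3,X_4)-H(X_5\mid X_1,X_4)+o(1)\big)$$

to $\mu_i$. This entropy difference is the conditional mutual information of vertices 1 and 5 given 3 and 4, which is positive by soundness.

In the inactive samples, vertices 1 and 3 are both independent of everything else. These samples contribute $o(N)$ in probability, uniformly over the hub data. So Proposition 1(b) applies with $M_0=cN$, and the replacement gains at least $c_0crN$.

By (1), the one false edge forfeits a boost of at most $\psi N\ln4$. A large $C_1$ makes the net gain positive. This proves (b).

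**Perfect map.** For a fixed DAG on discrete variables, almost every choice of conditional probability tables has that DAG as a perfect map (Meek, 1995). Choose such tables so close to ours that the law of $n$ samples moves by at most $0.001$ in total variation, the edge strength at most halves, and $m$ at most doubles. The event of being fooled depends only on the sample and the skeleton, and $N\le n$. So both conclusions hold for this network with probability at least $0.99$. ∎

## 6 Proof of the Upper Bounds

**Tests.** Let $N\ge C\log n$. By Hoeffding's inequality and a union bound, with probability at least $0.995$ all empirical marginals on at most $d+2$ variables are within any prescribed constant of the truth. Conditioning events have probability at least $1/m$, and mutual information is uniformly continuous. So we may assume the following.

- For every true edge and every $S$ with $|S|\le d$, some assignment $s$ has frequency at least $1/(2m)$ and $\widehat{MI}\ge(\epsilon+\eta)/2$.
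- For every nonadjacent pair, some such $S$ has $\widehat{MI}\le\eta/2$ for all $s$. The parent set of the later vertex will do.

This proves Theorem 2(a). Hoeffding's inequality for the reference pair also shows that every true edge has boost at most $\ln2$, and every nonadjacent pair has boost at least $cN$.

Put $g=\epsilon/(4m)$. The first item shows that adding a true neighbor to a parent set of size at most $d$ raises $LL$ by at least $gN$.

**No DAG overfits by much.** We use a standard counting argument (see Barron & Cover, 1991). Over all possible samples, the maximum-likelihood laws of DAGs in $\mathcal G^{d+1}$ form a fixed set of size at most $n^{(d+1)n}(N+1)^{2^{d+2}n}$. The likelihood ratio of each such law against $P$ has mean at most one. By Markov's inequality and a union bound, with probability at least $0.995$,

$$LL(G'')\le LL(G)+\Xi\quad\text{for all }G''\in\mathcal G^{d+1},\qquad \Xi=O(n\log(nN)). \tag{8}$$

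**Each missing edge is costly.** Suppose $G'\in\mathcal G^d$ misses $k_-$ true adjacencies. Put $\lambda=g^2/(36d)$. We claim that

$$LL(G')\le LL(G)+\Xi-2\lambda k_-N. \tag{9}$$

By (8), it suffices to raise the likelihood of $G'$ by $2\lambda k_-N$ while staying in $\mathcal G^{d+1}$. Direct the missing edges as in $G$. Let $T$ be the set of vertices that are tails of more than $8d/g$ of them, so that $|T|\le k_-g/(8d)$.

Suppose at least half of the missing edges have their tail in $T$. These edges have at least $k_-/(2d)$ distinct heads. Delete all edges of $G'$ that enter $T$, at a cost of at most $N|T|\ln2$. Then give each of these heads outside $T$ one missing parent from $T$. The vertices of $T$ are now roots, so no cycle appears. The net gain is at least

$$N\Big(\frac{k_-g}{2d}-2|T|\Big)\ge\frac{k_-gN}{4d}\ge2\lambda k_-N.$$

Otherwise, at least half of the missing edges have their tail outside $T$. Each vertex meets at most $d+8d/g\le9d/g$ of these edges. In a topological order of $G'$, they therefore have at least $k_-g/(18d)$ distinct later endpoints. Give each such endpoint one missing earlier neighbor as a parent. The gain is at least $k_-g^2N/(18d)=2\lambda k_-N$. This proves (9).

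**Conclusion.** Suppose $G'$ also has $k_+$ false edges, where $k_-+k_+\ge1$. Under the edge-penalized score, (9) bounds its advantage over $G$ by

$$\Xi-\lambda N(k_-+k_+).$$

Under SparsityBoost, its advantage is at most

$$\Xi+\kappa2^dn\log N-k_-(2\lambda N-\ln2)-k_+cN.$$

Both are negative when $N\ge Cn\log n$. This proves Theorem 2(b). ∎

## 7 Discussion

When every edge is strong, $O(\log n)$ samples determine the skeleton, yet neither SparsityBoost nor any local score can extract it until the sample size is linear in $n$. In its worst-case dependence on $n$, the sparsity boost improves on a plain edge penalty by at most a logarithmic factor. Our constants are very large, so this does not conflict with the gains that Brenner and Sontag observed on networks of moderate size.

The lower bound concerns exact maximization over $\mathcal G^d$, the space used in their theorem. It shows that a DAG with a false edge matches or beats every DAG there with the true skeleton. The maximizer itself may err by omitting an edge instead. In a larger search space the same competitor still matches or beats $G$, but a DAG of higher in-degree with the correct skeleton could conceivably win. We leave open whether some local score can exploit this.

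Two other questions remain. One is the logarithmic gap between Theorems 1 and 2. The other is the optimal joint dependence on $n$ and $\epsilon$, since we have held the edge strength fixed.
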